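\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Global Convergence of Sobolev Training\\ at Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sobolev Training at Linear Width}
\institute{}
\maketitle

\begin{abstract}
Sobolev training fits a network to the values and to $k$ directional derivatives of a target at $n$ points. Cocola and Hand stated that gradient flow solves this problem for two-layer relu networks whose width is a large polynomial in $n$, $k$ and the size of the labels. In this work we prove exponential convergence at a width linear in $n(k+1)$ and independent of the labels, for gradient descent with a simple safeguard against activation switches. At nearly linear width we obtain the rate they stated for gradient flow itself, after an initial rescaling of the neurons. We also prove that some such precaution is needed, because their theorem is false as stated: on a fixed data set of two points, unmodified training drives the loss up to a constant multiple of the width.
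\end{abstract}

\section{Introduction}

In a number of supervised learning problems the derivatives of the target function are available together with its values. This is the case when a student network is distilled from a teacher, and when a network is trained to predict gradients. \textit{Sobolev training} \cite{czarnecki} uses this information by adding the errors on the derivatives to the empirical risk. Its benefits have been observed in distillation and transfer learning \cite{czarnecki,srinivas}, and its generalization error has been computed asymptotically for random feature models \cite{fisher}.

Less is known about the optimization problem. To our knowledge, the only global convergence theorem for training the hidden layer of a relu network on this loss is that of Cocola and Hand \cite{CH}, which adapts the tangent kernel analysis of \cite{du,oymak}. It asserts that, with probability $1-\delta$, the loss decays like $e^{-\lambda_*t}$ along the gradient flow once the width is of order
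\begin{equation}\label{eq:old}
 n^6k^4\gamma^2/(\lambda_*^4\delta^3).
\end{equation}
Here $\gamma$ is the size of the labels and $\lambda_*$ is the least eigenvalue of a kernel matrix. With their bound on $\lambda_*$ for $\delta_1$-separated inputs, \eqref{eq:old} becomes $n^{14}k^4\gamma^2/(\delta_1^4\delta^3)$.

The Sobolev loss of a relu network, however, is discontinuous in the weights. The input gradient at a data point jumps whenever a neuron switches on or off there. Rowan \cite{rowan} observed numerically that automatic differentiation misses such terms in the Deep Ritz method, and that training suffers as a result. They are also missing from the differential equation for the residuals in \cite{CH}. In a network of width $m$, about $\sqrt m$ neurons switch and each jump has size about $1/\sqrt m$, so overparameterization does not make their effect small.

In this paper we keep the network, the loss and the random weights of \cite{CH}. We prove that, if switches are prevented, width of order $n(k+1)\log(2/\delta_1)/\delta_1$ suffices for exponential convergence, for all labels simultaneously. We then prove that, if switches are not prevented, the jumps can add up to an exponential instability at every large width.

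The first result rests on a small-ball inequality for sums of kinks and jumps. The closest earlier work is that of Becchetti, Russo and Skorupinski \cite{BRS}, which concerns function values only. They show that random relu features have full rank at width $O(n/\delta_1)$, and they bound the least singular value at width $\widetilde O(n/\delta_1^3)$. We borrow their idea of crossing a single hyperplane by a small Gaussian perturbation. We make it quantitative, extend it to derivative data, and allow output weights with prescribed signs.

\section{Main Result}

The training data are $\{x_i,y_i,V_i,h_i\}_{i=1}^n$, where $x_i\in\R^d$, $y_i\in\R$, $h_i\in\R^k$, and $V_i\in\R^{d\times k}$ has orthonormal columns. We consider the network
\[
 f(W,x)=\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad \sigma(s)=s_+=\max(s,0),
\]
and the \textit{Directional Sobolev Loss}
\[
 L(W)=\frac12\sum_{i=1}^n(f(W,x_i)-y_i)^2+\frac12\sum_{i=1}^n\|V_i^T\nabla_xf(W,x_i)-h_i\|^2 .
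\]
The initial weights $W^0$ and the output weights are drawn independently as
\begin{equation}\label{eq:init}
 w_r^0\sim\mathcal N(0,I_d),\qquad a_r\sim\mathrm{unif}\{-m^{-1/2},m^{-1/2}\},
\end{equation}
and the $a_r$ are not trained. As in \cite{CH}, we set $\sigma'(s)=\Ibb\{s>0\}$ and $\sigma''=0$. We call $\sigma'(w^Tx_i)$ the \textit{gate} of $w$ at $x_i$. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

Let $N=n(k+1)$, $X_i=[x_i,V_i]$ and $\gamma=\|y\|+\|h\|$, and let $z\in\R^N$ have blocks $(y_i,h_i)$. Define
\[
 \Omega(w)=[\sigma'(w^Tx_1)X_1,\dots,\sigma'(w^Tx_n)X_n],\qquad
 F(W)=\sum_{r=1}^m a_r\Omega(w_r)^Tw_r .
\]
The $i$-th block of $F(W)$ is $(f(W,x_i),V_i^T\nabla_xf(W,x_i))$. In terms of the residual $\rho=z-F(W)$ we have $L=\frac12\|\rho\|^2$, and the \textit{Gradient Flow} is
\begin{equation}\label{eq:GF}
 \frac{\mathrm d w_r}{\mathrm d t}=G_r,\qquad G_r:=-\frac{\partial L}{\partial w_r}=a_r\Omega(w_r)\rho .
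\end{equation}
A solution is a locally absolutely continuous curve that satisfies \eqref{eq:GF} for almost every $t$. Gradient descent is the iteration $w_r(t+1)=w_r(t)+\eta G_r(t)$.

With $\bar w_r=w_r^0/\|w_r^0\|$, we define \textit{Guarded Gradient Descent} by $W(0)=W^0$ and
\begin{equation}\label{eq:GGD}
 w_r(t+1)=\begin{cases}
 w_r(t)+\eta G_r(t)&\text{if this changes no gate of }w_r(t),\\
 w_r(t)+\eta\,(\bar w_r^TG_r(t))_+\,\bar w_r&\text{otherwise.}
 \end{cases}
\end{equation}
The test is made separately for each neuron, and an iteration has the same order of cost as a gradient step.

\begin{assumption}\label{hyp}
The inputs have unit norm, and there are $\delta_1,\nu\in(0,1]$ such that
\[
 \|x_i\pm x_j\|\ge\delta_1\ \text{ for } i\ne j,\qquad \|V_i^Tx_i\|\le1-\nu\ \text{ for all }i .
\]
\end{assumption}
In \cite{CH} the entries of $V_i^Tx_i$ are required to be at most $\delta_2<1/k$ in absolute value, which implies our second condition with $\nu=1-\sqrt k\,\delta_2$. Some $\nu>0$ is necessary for fitting arbitrary labels, because $f=x^T\nabla_xf$.

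\begin{definition}
Let $H^\infty=\EX_{w\sim\mathcal N(0,I_d)}[\Omega(w)^T\Omega(w)]$, and let $\lambda_*=\lambda_{\min}(H^\infty)$.
\end{definition}
A known argument, recalled in Appendix \ref{app:prop}, gives the following bound.
\begin{proposition}\label{prop:lambda}
Under Assumption \ref{hyp}, $\lambda_*\ge c\,\nu\delta_1/\sqrt{\log 2n}$.
\end{proposition}

Our main result follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{hyp} hold, let $\delta\in(0,1)$ and $0<\eta\le1/(4n)$, and set
\begin{equation}\label{eq:width}
 m_*=\frac{C}{\delta_1}\Big(n(k+1)\log\frac2{\delta_1}+\log\frac2\delta\Big).
\end{equation}
Each of the following holds with probability at least $1-\delta$ over \eqref{eq:init}.
\begin{enumerate}
\item[(i)] If $m\ge m_*$, then for all labels simultaneously and all $t\ge0$, the iterates \eqref{eq:GGD} satisfy
\[
 L(W(t))\le e^{-\mu_*\eta t}L(W^0),\qquad \mu_*=\frac{c\,\nu\delta_1^3}{n^5d}.
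\]
\item[(ii)] If $m\ge Cn^5\big(\gamma^2+N\log(2/\delta)\big)/\lambda_*^4$, then the iterates \eqref{eq:GGD} satisfy $L(W(t))\le e^{-\lambda_*\eta t}L(W^0)$ for all $t\ge0$.
\item[(iii)] If $m\ge\max\{m_*,\,16n\log(2N/\delta)/\lambda_*\}$, then there are numbers $c_r\ge1$, independent of the labels, with the following property. For any labels and any
\[
 \Lambda\ge\frac{2\sqrt{2n/m}\;\|z-F(W^0)\|}{\lambda_*\min_{r,i}|x_i^Tw_r^0|},
\]
the weights $w_r(0)=(1+\Lambda c_r)w_r^0$ have the same gates and the same residual as $W^0$. The flow \eqref{eq:GF} started from them has a unique solution, and $L(W(t))\le e^{-\lambda_*t}L(W^0)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) keep the initialization of \cite{CH} and change the update. Part (iii) keeps the flow and the rate, and changes only the initial lengths of the neurons. By Proposition \ref{prop:lambda}, its width is $\widetilde O(n(k+1/\nu)/\delta_1)$. The next theorem shows that the initialization and the update cannot both be kept.

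\begin{theorem}\label{thm:false}
Let $\delta,\delta_2\in(0,1)$. There are training data with $n=2$, $k=1$, $d=3$, satisfying Assumption \ref{hyp} and $|V_i^Tx_i|\le\delta_2$, and constants $\mu,c',C',\eta_0,m_0>0$, such that the following holds for each $m\ge m_0$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] We have $L(W^0)\le C'$, and for every $\eta\le\eta_0$, gradient descent from $W^0$ has a step $T$ such that
\[
 L(W(t))\ge\tfrac12e^{\mu\eta t}L(W^0)\ \text{ for } t\le T,\qquad L(W(T))\ge c'm .
\]
As $\eta\to0$, a subsequence of these trajectories converges to a solution of \eqref{eq:GF} along which the loss reaches $c'm/2$.
\item[(ii)] No solution of \eqref{eq:GF} started at $W^0$ satisfies $L(W(t))\le L(W^0)$ for all $t\ge0$.
\end{enumerate}
In particular, Theorem 1 of \cite{CH} is false as stated.
\end{theorem}
The two theorems are proved in Sections \ref{sec:proof} and \ref{sec:false}.

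\subsection{Consequences for a network with bias}

For $0<\alpha\le1/2$ and $\beta=\sqrt{1-\alpha^2}$, consider the network
\[
 g(W,b,x)=\sum_{r=1}^m a_r\sigma(\alpha w_r^Tx+\beta b_r),\qquad b_r^0\sim\mathcal N(0,1).
\]
As in \cite{CH}, both $W$ and $b$ are trained, and the derivative residuals in the loss are divided by $\alpha$. This is the previous problem in $\R^{d+1}$, with inputs $(\alpha x_i,\beta)$, directions $V_i$ padded with a zero row, and labels $(y_i,h_i/\alpha)$. The sum of two lifted inputs has norm at least $2\beta\ge1$, and the lifted version of $V_i^Tx_i$ has norm at most $\alpha$. This proves the following statement.

\begin{corollary}
Suppose that $\|x_i\|=1$ and $\|x_i-x_j\|\ge\hat\delta_1$ for $i\ne j$, where $\hat\delta_1\in(0,2]$. Then Theorem \ref{thm:main} holds for the network with bias and arbitrary directions $V_i$, with $\delta_1=\alpha\hat\delta_1$, $\nu=1/2$, $\gamma=\|y\|+\|h\|/\alpha$ and dimension $d+1$.
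\end{corollary}
One can take $\alpha=1/2$ for every $k$, whereas \cite{CH} takes $\alpha=1/(2k)$. The counterexample also carries over to this network (Remark \ref{rem:bias}).

\subsection{Discussion}

The width \eqref{eq:width} cannot be lowered by much.
\begin{proposition}\label{prop:lower}
(a) If $m<N/d$, then almost every $z\in\R^N$ lies outside the range of $F$.

(b) Let $\delta_1\le1/2$ and $d\ge\max(k+1,C\log2n)$. There are inputs and directions satisfying Assumption \ref{hyp} with $\nu=1$ such that, if $m<(N/d-1)/(4\delta_1\sqrt{\log2n})$, then with probability at least $1/2$ almost every $z$ is not fitted by any weights with the gates of $W^0$.
\end{proposition}
For large $n$ and the smallest admissible $d$, part (b) forces $m\ge cn/(\delta_1\log^{3/2}n)$. Thus \eqref{eq:width} is optimal among methods that preserve the gates, jointly in $n$ and $\delta_1$, up to logarithms and a factor $k+1$.

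For standard losses, convexity on a region with fixed gates has been used to study the landscape \cite{safran,karhadkar}. Theorem \ref{thm:main}(i) gives a Polyak--\L ojasiewicz type inequality on the whole initial region. The weights therefore need not stay near $W^0$, which is why the labels do not enter \eqref{eq:width}. Its rate is polynomial in all parameters but slower than $\lambda_*$. Part (iii) is a form of the lazy scaling of \cite{chizat}. What is new there is that linearly many independent neurons can be lengthened without changing the predictions. The $c_r$ depend on the inputs and directions, and can be found by linear programming.

Theorem \ref{thm:false} follows the unmodified dynamics until the loss is of order $m$. We do not know whether they converge afterwards.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $\Omega_r=\Omega(w_r^0)$ and $H_0=\frac1m\sum_r\Omega_r^T\Omega_r$. The eigenvalues of $X_i^TX_i$ lie within $\|V_i^Tx_i\|$ of $1$, so
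\begin{equation}\label{eq:basic}
 \nu I\preceq X_i^TX_i\preceq2I,\qquad \|\Omega(w)\|^2\le2n,\qquad \|G_r\|\le\sqrt{2n/m}\,\|\rho\| .
\end{equation}
We first record the effect of one guarded step.

\begin{lemma}\label{lem:descent}
The iteration \eqref{eq:GGD} never changes a gate. For $\eta\le1/(4n)$, its increments $\Delta_r=w_r(t+1)-w_r(t)$ satisfy $\|\Delta_r\|\ge\eta(\bar w_r^TG_r(t))_+$ and
\[
 \|\rho(t+1)\|^2\le\|\rho(t)\|^2-\frac3{2\eta}\sum_r\|\Delta_r\|^2 .
\]
\end{lemma}
\begin{proof}
If $w$ has the gates of $w_r^0$, then so does $w+s\bar w_r$ for $s\ge0$. This gives the first claim, and hence the exact identity $\rho(t+1)=\rho(t)-\sum_ra_r\Omega_r^T\Delta_r$. In both cases of \eqref{eq:GGD}, the lower bound on $\|\Delta_r\|$ holds and $G_r^T\Delta_r=\|\Delta_r\|^2/\eta$. By \eqref{eq:basic} and Cauchy--Schwarz, $\|\sum_ra_r\Omega_r^T\Delta_r\|^2\le2n\sum_r\|\Delta_r\|^2$. Expanding the square shows that $\|\rho\|^2$ decreases by at least $(2/\eta-2n)\sum_r\|\Delta_r\|^2$. \qed
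\end{proof}

\subsection{Analysis at initialization}\label{sec:init}

The main estimate says that every residual is detected by a fraction of order $\delta_1$ of all directions, whatever the values of $n$, $k$ and $d$.

\begin{lemma}\label{lem:small}
There is an absolute constant $c_0>0$ such that, for $\bar w$ uniform on the unit sphere and every unit vector $\rho\in\R^N$,
\[
 \PX\big[\,|\bar w^T\Omega(\bar w)\rho|\ge\kappa\,\big]\ge2c_0\delta_1,\qquad \kappa:=c_0\delta_1\sqrt{\nu/(n^5d)} .
\]
\end{lemma}
\begin{proof}
Let $\rho_i$ be the blocks of $\rho$, and write $u_i=X_i\rho_i=\alpha_ix_i+\zeta_i$ with $\zeta_i\perp x_i$. Then
\[
 \varphi(w):=w^T\Omega(w)\rho=\sum_i\varphi_i(w),\qquad \varphi_i(w)=\sigma'(w^Tx_i)\,u_i^Tw .
\]
Across the hyperplane $x_i^\perp$, the term $\varphi_i$ has a kink governed by $\alpha_i$ and a jump governed by $\zeta_i$. We measure its size at scale $s\in(0,1]$ by $b_i(s)=s|\alpha_i|+\|\zeta_i\|$.

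\smallskip\noindent\textit{Step 1: second differences.}
Let $w,g$ be independent standard Gaussian vectors, and put
\[
 D_j=\varphi_j(w+sg)+\varphi_j(w-sg)-2\varphi_j(w),\qquad A_j=\{|w^Tx_j|\le s|g^Tx_j|\}.
\]
Outside $A_j$ we have $D_j=0$. On $A_j$, almost surely exactly one of $w\pm sg$ has an open gate at $x_j$, and so
\begin{equation}\label{eq:D}
 D_j=\alpha_j\big(s|g^Tx_j|-|w^Tx_j|\big)+\zeta_j^T\big(s\sgn(g^Tx_j)\,g-\sgn(w^Tx_j)\,w\big).
\end{equation}
The event $B_i=\{|w^Tx_i|\le s,\ 2\le|g^Tx_i|\le3\}$ is contained in $A_i$ and has probability at least $cs$. Let $\PX_i$ and $\EX_i$ denote conditioning on any values of $w^Tx_i$ and $g^Tx_i$ allowed by $B_i$. Under $\PX_i$, the variable $D_i$ is Gaussian, with mean at least $s|\alpha_i|$ in absolute value and standard deviation at least $\|\zeta_i\|$. Hence
\begin{equation}\label{eq:signal}
 \PX_i\big[|D_i|\ge b_i(s)\big]\ge0.15 .
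\end{equation}
For $j\ne i$, write $x_j=\cos\theta\,x_i+\sin\theta\,x'$ with $x'\perp x_i$ a unit vector and $\sin\theta\ge\delta_1/\sqrt2$. Given $g$, the event $A_j$ confines the standard Gaussian $Z=w^Tx'$ to an interval of length at most $3s|g^Tx_j|/\delta_1$. On $A_j$, formula \eqref{eq:D} gives
\[
 \EX_i\big[|D_j|\ \big|\ g,Z\big]\le s|\alpha_j|\,|g^Tx_j|+|\zeta_j^Tg|+(2+|Z|)\|\zeta_j\| .
\]
The product of $2+|Z|$ and the Gaussian density is bounded, and $\EX_i(g^Te)^2\le9$ for every unit vector $e$. Integrating over $Z$ and then over $g$, we obtain an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:noise}
 \PX_i[A_j]\le C_1s/\delta_1,\qquad \EX_i|D_j|\le C_1b_j(s)\,s/\delta_1\qquad(j\ne i).
\end{equation}

\smallskip\noindent\textit{Step 2: choice of the scale.}
For $1\le j\le n$, let $s_j=\delta_1/(100C_1j)$, and let $\tau_j$ be the $j$-th largest of $b_1(s_j),\dots,b_n(s_j)$. Choose $q$ maximizing $q^{5/2}\tau_q$, so that $\tau_j\le(q/j)^{5/2}\tau_q$ for all $j$.

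Since $b_i(s)\ge s\|u_i\|$, the $j$-th largest of the $\|u_i\|$ is at most $\tau_j/s_j\le n^{5/2}j^{-3/2}\tau_q/s_1$. As $\sum_i\|u_i\|^2\ge\nu$ by \eqref{eq:basic}, it follows that
\begin{equation}\label{eq:tau}
 \tau_q\ge s_1\sqrt{\nu/(2n^5)} .
\end{equation}
Now fix $s=s_q$, and let $I$ index the $q$ largest of the $b_i(s)$. For $j>q$ we have $b_i(s)\le(j/q)b_i(s_j)$ for every $i$. The $j$-th largest of the $b_i(s)$ is therefore at most $(j/q)\tau_j\le(q/j)^{3/2}\tau_q$. Summing over $j>q$,
\begin{equation}\label{eq:tail}
 \min_{i\in I}b_i(s)=\tau_q,\qquad \sum_{j\notin I}b_j(s)\le2q\tau_q .
\end{equation}

\smallskip\noindent\textit{Step 3: disjoint events.}
For $i\in I$, let $E_i$ be the intersection of $B_i$ with the four events
\[
 |D_i|\ge\tau_q,\qquad \bigcap_{j\in I\setminus\{i\}}A_j^c,\qquad \sum_{j\notin I}|D_j|\le\frac{\tau_q}2,\qquad \|w\|^2+\|g\|^2\le200d .
\]
Under $\PX_i$, the first has probability at least $0.15$ by \eqref{eq:signal}. Note that $C_1qs/\delta_1=0.01$ and $\EX_i(\|w\|^2+\|g\|^2)\le10d$. By \eqref{eq:noise}, \eqref{eq:tail} and Markov's inequality, the other three fail with probabilities at most $0.01$, $0.04$ and $0.05$. Thus $\PX[E_i]\ge0.05\,\PX[B_i]$. The $E_i$ are disjoint because $B_i\subset A_i$, so their union has probability at least $cqs=cs_1$.

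On this union, $|\sum_jD_j|\ge\tau_q/2$. One of the three points $w$, $w\pm sg$ then has $|\varphi|\ge\tau_q/8$, and its norm is at most $20\sqrt d$. Each of the three has a uniformly distributed direction, and $\varphi$ is positively homogeneous. Hence $\PX[|\varphi(\bar w)|\ge\tau_q/(160\sqrt d)]\ge cs_1/3$, and \eqref{eq:tau} completes the proof. \qed
\end{proof}

The next two lemmas follow by standard concentration arguments, given in Appendix \ref{app:init}. The first makes Lemma \ref{lem:small} uniform in $\rho$ and takes the signs of the $a_r$ into account.

\begin{lemma}\label{lem:PL}
If $m\ge m_*$, then with probability at least $1-\delta/2$,
\[
 \sum_r\big(a_r\bar w_r^T\Omega_r\rho\big)_+^2\ge\mu_*\|\rho\|^2\qquad\text{for all }\rho\in\R^N .
\]
\end{lemma}

For the second, let $R=\lambda_*/(20n^2)$ and $\cG=\{r:\min_i|x_i^Tw_r^0|>R\}$.

\begin{lemma}\label{lem:conc}
Each of the following holds with probability at least $1-\delta/2$:
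\begin{enumerate}
\item[(a)] $H_0\succeq\frac12\lambda_*I$, provided $m\ge16n\log(2N/\delta)/\lambda_*$;
\item[(b)] $\frac1m\sum_{r\in\cG}\Omega_r^T\Omega_r\succeq\frac23\lambda_*I$, provided $m\ge72n\log(2N/\delta)/\lambda_*$;
\item[(c)] $\|F(W^0)\|^2\le4N\log(3/\delta)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Global Convergence}

\noindent\textit{Part (i).}
The gates never change, so $G_r(t)=a_r\Omega_r\rho(t)$. Lemmas \ref{lem:descent} and \ref{lem:PL} give $\|\rho(t+1)\|^2\le(1-\eta\mu_*)\|\rho(t)\|^2$, on an event that does not involve the labels.

\smallskip\noindent\textit{Part (ii).}
The diagonal entries of $H^\infty$ equal $1/2$, so $\lambda_*\le1/2$ and the width condition of Lemma \ref{lem:conc}(b) is met. We work on the events (b) and (c). There, the assumed width gives $2\sqrt{2n/m}\,\|\rho(0)\|/\lambda_*\le R$.

Suppose that $\|\rho(s)\|^2\le(1-\eta\lambda_*)^s\|\rho(0)\|^2$ for $s\le t$. All increments have norm at most $\eta\|G_r\|$, so by \eqref{eq:basic}
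\[
 \|w_r(t)+\eta G_r(t)-w_r^0\|\le\sqrt{\frac{2n}m}\sum_{s\le t}\eta\|\rho(s)\|\le\sqrt{\frac{2n}m}\,\frac{2\|\rho(0)\|}{\lambda_*}\le R .
\]
Every neuron in $\cG$ therefore takes the plain gradient step, and $\sum_r\|\Delta_r\|^2\ge\frac23\eta^2\lambda_*\|\rho(t)\|^2$. Lemma \ref{lem:descent} closes the induction.

\smallskip\noindent\textit{Part (iii).}
We work on the events of Lemmas \ref{lem:PL} and \ref{lem:conc}(a). The vectors $a_r\Omega_r^Tw_r^0$ generate a closed convex cone. By Lemma \ref{lem:PL} its polar cone is $\{0\}$, so it is all of $\R^N$. Writing $-F(W^0)$ as a nonnegative combination of these vectors and adding $F(W^0)$, we obtain $c_r\ge1$ with
\[
 \sum_rc_r\,a_r\Omega_r^Tw_r^0=0 .
\]
Multiplying each $w_r^0$ by $1+\Lambda c_r$ thus changes neither the gates nor $F$.

Start from these weights and solve the linear equation obtained from \eqref{eq:GF} by freezing the gates. Its residual obeys $\dot\rho=-H_0\rho$, so $\|\rho(t)\|^2\le e^{-\lambda_*t}\|\rho(0)\|^2$. Consequently
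\[
 \|w_r(t)-w_r(0)\|\le\sqrt{\frac{2n}m}\,\frac{2\|\rho(0)\|}{\lambda_*}\le\Lambda\min_i|x_i^Tw_r^0|<\min_i|x_i^Tw_r(0)| .
\]
This curve stays in the open set on which \eqref{eq:GF} coincides with the linear equation. It is therefore the unique solution of \eqref{eq:GF}. \qed

\section{Proof of Theorem \ref{thm:false}}\label{sec:false}

We show that the jumps replace $H^\infty$ by a nonsymmetric matrix $M$, and we choose data for which $M$ has a negative eigenvalue. Throughout this section $\{i,j\}=\{1,2\}$, and the constants in $O(\cdot)$ depend only on the inputs and directions.

\subsection{The data}

Let $A=\min(\delta_2,1/4)$, $B=A/(4\pi)$ and $D=\sqrt{1-A^2-B^2}$. For a small angle $\theta>0$, with the upper sign for the index $1$, put
\[
 x_{1,2}=(\cos\tfrac\theta2,\mp\sin\tfrac\theta2,0),\qquad V_{1,2}=(A,\pm B,D),\qquad q_{1,2}=(\sin\tfrac\theta2,\pm\cos\tfrac\theta2,0).
\]
Then $|V_i^Tx_i|\le A$, $q_i\perp x_i$ and $x_j=\cos\theta\,x_i+\sin\theta\,q_i$. For $\rho=(\rho_1,\rho_2)\in\R^4$, write $u_i=X_i\rho_i$ and define
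\begin{equation}\label{eq:M}
 (M\rho)_i=X_i^T\Big(\frac12u_i+\frac{\pi-\theta}{2\pi}u_j+\frac{x_i^Tu_j}{2\pi}\,q_i\Big).
\end{equation}
The first two terms give $(H^\infty\rho)_i$. Let $\cK$ be the open convex cone of those $\rho$ for which
\begin{equation}\label{eq:K}
 x_i^Tu_1>0>x_i^Tu_2\quad(i=1,2),\qquad x_1^T(u_1+u_2)<0<x_2^T(u_1+u_2).
\end{equation}

\begin{lemma}\label{lem:eig}
For small $\theta>0$, the matrix $M$ has a simple eigenvalue $-\mu<0$ with a unit eigenvector $\xi\in\cK$. Its other eigenvalues have real part greater than $-\mu/3$.
\end{lemma}
\begin{proof}
Reflection of the second coordinate exchanges the two data points, so $M$ preserves the subspaces $\rho_2=-\rho_1$ and $\rho_2=\rho_1$. Formula \eqref{eq:M} is continuous at $\theta=0$. There, with $A'=A+B/(2\pi)$, the two restrictions act on $\rho_1$ as
\[
 \begin{pmatrix}0&0\\-B/(2\pi)&\ -B^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&A\\A'&\ AA'+D^2\end{pmatrix}.
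\]
The first matrix has eigenvalues $0$ and $-B^2$. The second has positive trace and determinant. The claims on the spectrum follow by continuity, with an eigenvector $(\epsilon,1,-\epsilon,-1)$ such that $\epsilon\to0$ as $\theta\to0$. For this vector $x_i^Tu_1\to A$, $x_i^Tu_2\to-A$ and $u_1+u_2=(0,2B-2\epsilon\sin\frac\theta2,0)$, which gives \eqref{eq:K}. \qed
\end{proof}
We fix such a $\theta$. The labels will be $z=\Gamma\xi$, for a large constant $\Gamma$.

\subsection{Analysis near initialization}

For gradient descent from $W^0$, let $Q(t)=\eta\sum_{s<t}\rho(s)$ and $\ell(t)=\eta\sum_{s<t}\|\rho(s)\|$. For a solution of \eqref{eq:GF} from $W^0$, use the corresponding integrals.

\begin{lemma}\label{lem:lin}
For every $\varepsilon>0$ there are $c_\varepsilon>0$ and an event, determined by \eqref{eq:init} and of probability tending to one as $m\to\infty$, on which the following holds for all labels and all such trajectories. If $\ell(t)\le c_\varepsilon\sqrt m$, then $\|F(W(t))-F(W^0)\|=O(1+\ell(t))$. If moreover $\rho(s)\in\cK$ for all $s<t$, then
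\[
 \|F(W(t))-F(W^0)-MQ(t)\|\le\varepsilon(1+\ell(t)) .
\]
\end{lemma}
\begin{proof}
Let $p_{ri}=x_i^Tw_r^0$, which is almost surely nonzero, and fix $\tau_0\in(0,1)$.

\smallskip\noindent\textit{Step 1: averages over thin strips.}
Let $\psi_r=\psi(\sgn a_r,w_r^0)$, where $\psi$ is a fixed scalar or vector function with $\|\psi_r\|\le1+\|w_r^0\|$. Put $S(\tau')=\frac1m\sum_r\psi_r\Ibb\{|p_{ri}|\le\tau'\}$. We claim that, with probability tending to one,
\begin{equation}\label{eq:LLN}
 \|S(\tau')-\EX S(\tau')\|\le\tau_0(\tau'+m^{-1/2})\qquad\text{for all }\tau'\in[0,1].
\end{equation}
It suffices to treat scalar $\psi\ge0$. Then $S$ is nondecreasing and has variance $O(\tau'/m)$, while $\EX S$ is Lipschitz and vanishes at zero. For $\varepsilon'\in(0,1)$, consider the grid $t_l=\varepsilon'm^{-1/2}(1+\varepsilon')^l$, $l\ge0$. By Chebyshev's inequality, the deviation exceeds $\varepsilon't_l$ at some grid point with probability $O(\sum_l1/(\varepsilon'^2mt_l))$, which tends to zero. Otherwise, monotonicity bounds the deviation by $O(\varepsilon'(\tau'+m^{-1/2}))$ everywhere. This proves \eqref{eq:LLN}. Taking left limits gives the same bound for open strips.

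Let $\tau=2(1+\ell(t))/\sqrt m$. If $\ell(t)\le\tau_0\sqrt m/4$ and $m$ is large, then $m^{-1/2}\le\tau\le\tau_0$. Say that neuron $r$ is \textit{near $i$} if $|p_{ri}|\le\tau$. By \eqref{eq:basic}, every neuron moves by less than $\tau$ up to time $t$, so only neurons near $i$ can change their gate at $x_i$. Finitely many applications of \eqref{eq:LLN} give the following.
\begin{enumerate}
\item[(a)] The sum of $1+\|w_r^0\|$ over the neurons near $i$ is $O(m\tau)$.
\item[(b)] The sum of $\|w_r^0\|$ over the neurons near both $1$ and $2$ is $O(m\tau\tau_0)$. Here we take $\psi_r=\|w_r^0\|\Ibb\{|p_{rj}|\le\tau_0\}$.
\item[(c)] Prescribe the sign of $a_r$, the initial gate at $x_i$, and the initial gate $b\in\{0,1\}$ at $x_j$. For $\tau'\le\tau$, the sum of $w_r^0$ over such neurons with $|p_{ri}|\le\tau'$ (or $<\tau'$) equals
\[
 \frac{m\tau'}{4\pi}(2b-1)q_i+O(m\tau\tau_0).
\]
\end{enumerate}
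The mean in (c) comes from three factors. The sign has probability $1/2$, the density of $p_{ri}$ at zero is $1/\sqrt{2\pi}$, and
\[
 \EX\big[w\,\Ibb\{\sigma'(w^Tx_j)=b\}\ \big|\ w^Tx_i=p\big]=\frac{(2b-1)q_i}{\sqrt{2\pi}}+O(|p|).
\]
By the law of large numbers, we may also assume that $\|H_0-H^\infty\|\le\tau_0$.

\smallskip\noindent\textit{Step 2: the continuous part.}
The $i$-th block of $F(W(t))-F(W^0)$ is $X_i^T(P_i+J_i)$, where
\begin{align*}
 P_i&=\sum_ra_r\sigma'(x_i^Tw_r(t))\,(w_r(t)-w_r^0),\\
 J_i&=\sum_ra_r\big(\sigma'(x_i^Tw_r(t))-\sigma'(p_{ri})\big)\,w_r^0 .
\end{align*}
By the bound on the displacements and by (a), both are $O(\sqrt m\,\tau)$. This is the first assertion. A neuron near neither point has $w_r(t)-w_r^0=a_r\Omega_rQ(t)$. Each of the other $O(m\tau)$ neurons contributes $O(\tau/\sqrt m)$ to $P_i$ and to $H_0Q(t)$. Hence
\[
 X_i^TP_i=(H^\infty Q(t))_i+O(\sqrt m\,\tau\tau_0).
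\]

\smallskip\noindent\textit{Step 3: the jumps.}
Assume that $\rho(s)\in\cK$ for $s<t$, and let $U_i=X_iQ(t)_i$. A neuron that is not near $j$ has a constant gate $b$ at $x_j$. The velocity of $x_i^Tw_r$ is $a_rx_i^T(bu_j)$ while its gate at $x_i$ is closed, and $a_rx_i^T(bu_j+u_i)$ while that gate is open. By \eqref{eq:K} there is a sign $\varsigma$, depending only on $i$ and $b$, such that at all times before $t$
\[
 \varsigma\,x_i^T(bu_j)\ge0,\qquad \varsigma\,x_i^T(bu_j+u_i)>0 .
\]
The first inequality is strict if $b=1$. Thus $x_i^Tw_r$ is monotone in time. Define
\[
 \tau_+=\varsigma\,x_i^T(bU_j)/\sqrt m,\qquad \tau_-=\varsigma\,x_i^T(bU_j+U_i)/\sqrt m,
\]
both of which lie in $[0,\tau]$. By time $t$, the gate at $x_i$ has opened if and only if $\sgn a_r=\varsigma$ and $-\tau_+<p_{ri}<0$. It has closed if and only if $\sgn a_r=-\varsigma$ and $0<p_{ri}\le\tau_-$. In either case the neuron contributes $\varsigma w_r^0/\sqrt m$ to $J_i$.

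If we apply this rule to all neurons, we err only on those near both points. By (b) and (c), up to an error $O(\sqrt m\,\tau\tau_0)$,
\[
 J_i=\frac{q_i}{4\pi}\sum_{b\in\{0,1\}}(2b-1)\,x_i^T(2bU_j+U_i)=\frac{x_i^TU_j}{2\pi}\,q_i .
\]
This is the third term of \eqref{eq:M}. The total error is $O(\tau_0(1+\ell(t)))$, so it suffices to take $\tau_0$ small and $c_\varepsilon=\tau_0/4$. \qed
\end{proof}

\subsection{Proof of Instability}

\noindent\textit{Constants.}
Let $\mathcal Y$ be the $M$-invariant complement of $\xi$. By Lemma \ref{lem:eig} and Lyapunov's theorem, $\mathcal Y$ has an inner product, with norm $|\cdot|$, for which $\langle Y,-MY\rangle\le\frac\mu3|Y|^2$. There is then $\eta_0\le1/(2\mu)$ such that
\[
 |(I-\eta M)Y|\le(1+\eta\mu/2)|Y|\qquad\text{for } Y\in\mathcal Y,\ \eta\le\eta_0 .
\]
Choose $K\ge1$ with the following two properties. First, $\|MY\|\le K\mu|Y|$ on $\mathcal Y$. Second, every $E=E_\xi\xi+E_{\mathcal Y}$ with $E_{\mathcal Y}\in\mathcal Y$ satisfies $\max(\|E\|,|E_\xi|,|E_{\mathcal Y}|)\le K\mu\|E\|/3$.

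Choose $\omega\le1/10$ such that $\cK$ contains the closed ball of radius $\omega$ around $\xi$. Let $\omega'=\omega/(2K)$, and fix $\varepsilon\le\omega'/(4K)$ small enough for the proof of (ii) below. By Lemma \ref{lem:conc}(c) there is a $\Gamma$, independent of $m$, such that
\begin{equation}\label{eq:Gamma}
 \|F(W^0)\|+1\le\varepsilon\Gamma/\mu
\end{equation}
with probability at least $1-\delta/2$. Let $z=\Gamma\xi$. For large $m$, \eqref{eq:Gamma} and the event of Lemma \ref{lem:lin} hold together with probability at least $1-\delta$. We work on this event, where $L(W^0)$ is bounded independently of $m$.

\smallskip\noindent\textit{Part (i), gradient descent.}
Write $Z(t)=Q(t)+\Gamma\xi/\mu=\chi(t)\xi+Y(t)$ with $Y(t)\in\mathcal Y$. Then
\[
 Z(t+1)=Z(t)+\eta\rho(t),\qquad \rho(t)=-MZ(t)+E(t),
\]
where $E(t)=MQ(t)-F(W(t))$. We prove by induction that
\begin{equation}\label{eq:ind}
 \chi(t)\ge\Gamma/\mu,\quad |Y(t)|\le\omega'\chi(t),\quad \ell(t)\le2\chi(t),\quad \rho(s)\in\cK\ \text{ for } s<t .
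\end{equation}
This is clear for $t=0$. Suppose that it holds at $t$ and that $2\chi(t)\le c_\varepsilon\sqrt m$. Lemma \ref{lem:lin} and \eqref{eq:Gamma} give $\|E(t)\|\le3\varepsilon\chi(t)$. Our choice of constants then yields
\begin{gather}
 \|\rho(t)-\mu\chi(t)\xi\|\le K(\omega'+\varepsilon)\mu\chi(t)\le\omega\mu\chi(t),\label{eq:cone}\\
 (1+\tfrac34\eta\mu)\chi(t)\le\chi(t+1)\le(1+\tfrac54\eta\mu)\chi(t)\le2\chi(t),\label{eq:growth}\\
 |Y(t+1)|\le(1+\tfrac12\eta\mu)\omega'\chi(t)+\tfrac14\eta\mu\omega'\chi(t)\le\omega'\chi(t+1).\notag
\end{gather}
By \eqref{eq:cone}, $\rho(t)\in\cK$ and $\ell(t+1)\le(2+1.1\eta\mu)\chi(t)\le2\chi(t+1)$. So \eqref{eq:ind} holds at $t+1$.

Let $T$ be the first step with $4\chi(T)\ge c_\varepsilon\sqrt m$. For large $m$, \eqref{eq:growth} shows that $\eta T$ lies between two positive multiples of $\log m$, and that \eqref{eq:cone} holds for all $t\le T$. For these $t$,
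\[
 L(W(t))\ge(\tfrac9{11})^2(1+\tfrac34\eta\mu)^{2t}L(W^0)\ge\tfrac12e^{\mu\eta t}L(W^0).
\]
Moreover, $L(W(T))\ge\frac12(0.9\mu\chi(T))^2\ge c'm$ with $c'=\frac12(0.9\mu c_\varepsilon/4)^2$.

\smallskip\noindent\textit{Part (i), the limit $\eta\to0$.}
By \eqref{eq:K}, up to step $T$ the pair of gates of a neuron can only advance along
\begin{align*}
 (1,0)\to(1,1)\to(0,1)\to(0,0)&\qquad\text{if }a_r>0,\\
 (0,1)\to(1,1)\to(1,0)\to(0,0)&\qquad\text{if }a_r<0 .
\end{align*}
There are thus at most $3m$ switches. Fix $m$ and the initialization, and interpolate $W$ and $\chi$ linearly in the time variable $\eta t$. These curves are Lipschitz uniformly in $\eta$. Along a subsequence, the curves, the final times $\eta T$ and the switching times all converge.

On each open interval between limiting switching times, the limit curve solves \eqref{eq:GF} with the gates frozen at their limiting values, and the corresponding residual lies in $\cK$ by \eqref{eq:cone}. It remains to check that these are the true gates. If a limiting gate is closed, then $x_i^Tw_r\le0$ on the interval. If it is open, then $x_i^Tw_r$ is nonnegative and, by \eqref{eq:K}, strictly monotone, so it is positive on the interval. The limit is therefore a solution of \eqref{eq:GF}. By \eqref{eq:cone}, its loss exceeds $c'm/2$ shortly before the final time.

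\smallskip\noindent\textit{Part (ii).}
Suppose that a solution satisfies $\|\rho(t)\|\le\|\rho(0)\|$ for all $t$. Let $t_0=\varepsilon/\mu$, so that $\Gamma t_0\ge1$ by \eqref{eq:Gamma} and $\ell(t_0)=O(\Gamma t_0)$. For large $m$, the first assertion of Lemma \ref{lem:lin} and \eqref{eq:Gamma} give $\rho(t)=\Gamma(\xi+O(\varepsilon))$ on $[0,t_0]$. For small $\varepsilon$ this lies in $\cK$, and the second assertion gives
\[
 \rho(t_0)-\rho(0)=-MQ(t_0)+O(\varepsilon\Gamma t_0)=\mu\Gamma t_0\,(\xi+O(\varepsilon)).
\]
For small $\varepsilon$, this vector has positive inner product with $\rho(0)$. Hence $\|\rho(t_0)\|>\|\rho(0)\|$, a contradiction. \qed

\begin{remark}\label{rem:bias}
The unit vector along $(D,0,-A)$ is orthogonal to $V_1$ and $V_2$. It has the same inner product with $x_1$ and $x_2$, and this exceeds $\sqrt3/2$ for small $\theta$. After adding a fourth coordinate, which plays no role in the dynamics, we can tilt it to a unit vector $e\perp V_1,V_2$ with $e^Tx_i=\sqrt3/2$. In an orthonormal basis ending with $e$, the data are those of a network with bias and $\alpha=1/2=1/(2k)$. By rotation invariance, Theorem 2 of \cite{CH} fails as well.
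\end{remark}

\appendix
\section{Supplementary proofs for Section \ref{sec:init}}\label{app:init}

We pass from a small-ball estimate to a uniform lower bound as in \cite{KM}, using the following inequality.

\begin{theorem}[Relative deviations \cite{AST}]
Let $P_m$ be the empirical measure of $m$ independent samples from $P$, and let $\mathcal A$ be a class of sets of VC dimension $v\le m$. For $\epsilon>0$, with probability at least $1-4(2em/v)^ve^{-m\epsilon^2/4}$, every $A\in\mathcal A$ satisfies $P_m(A)\ge P(A)-\epsilon\sqrt{P(A)}$.
\end{theorem}

\begin{proof}[Lemma \ref{lem:PL}]
The vectors $Y_r=\sgn(a_r)\Omega_r^T\bar w_r$ are i.i.d.\ and symmetric. By Lemma \ref{lem:small}, for every unit $\rho$ the half-space $\{Y:\rho^TY\ge\kappa\}$ has probability at least $p=c_0\delta_1$. Half-spaces of $\R^N$ have VC dimension $N+1$. For $\epsilon=\sqrt p/2$ and $m\ge m_*$, the failure probability above is at most $\delta/2$. Outside the failure event, each of these half-spaces contains at least $mp/2$ of the $Y_r$. The claim follows with $\mu_*=p\kappa^2/2$. \qed
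\end{proof}

\begin{theorem}[Matrix Chernoff {\cite[Theorem 5.1.1]{tropp}}]
Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$, and let $\lambda=\lambda_{\min}(\EX S)$. For $\epsilon\in[0,1)$,
\[
 \PX[\lambda_{\min}(S)\le\epsilon\lambda]\le Ne^{-(1-\epsilon)^2\lambda/(2B)} .
\]
\end{theorem}

\begin{proof}[Lemma \ref{lem:conc}]
For (a), take $B=2n/m$ and $\epsilon=1/2$.

For (b), note that $\PX[r\notin\cG]\le nR$. By \eqref{eq:basic}, the expectation of the matrix has least eigenvalue at least $\lambda_*-2n^2R=0.9\lambda_*$. Now take $\epsilon=3/4$.

For (c), each coordinate $F_l$ of $F(W^0)$ is a sum of $m$ independent symmetric variables. Each of these is bounded in absolute value by that of an $\mathcal N(0,1/m)$ variable. Hence $\EX e^{sF_l}\le e^{s^2/2}$ for all $s$, which implies $\EX e^{F_l^2/4}\le\sqrt2$. By convexity, $\EX\exp(\|F(W^0)\|^2/(4N))\le\sqrt2$, and Markov's inequality gives the claim. \qed
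\end{proof}

\section{Proofs of Propositions \ref{prop:lambda} and \ref{prop:lower}}\label{app:prop}

\begin{proof}[Proposition \ref{prop:lambda}]
We reduce to a scalar kernel as in \cite{CH}, and then use the power series argument of \cite{panigrahi} and of Song, as presented in \cite{BRS}. Let
\[
 K_{ij}=\EX[\sigma'(w^Tx_i)\sigma'(w^Tx_j)]=\frac14+\frac1{2\pi}\arcsin(x_i^Tx_j).
\]
With $u_i=X_i\rho_i$, we have $\rho^TH^\infty\rho=\sum_{i,j}K_{ij}u_i^Tu_j\ge\nu\lambda_{\min}(K)\|\rho\|^2$. The Taylor coefficients of $\arcsin$ are nonnegative, and the one of odd degree $l$ is at least $cl^{-3/2}$. Every matrix $[(x_i^Tx_j)^l]_{i,j}$ is positive semidefinite. For $l\ge2\log(2n)/\delta_1^2$, its off-diagonal entries are at most $(1-\delta_1^2/2)^l\le1/(2n)$ in absolute value, so its least eigenvalue is at least $1/2$. Summing over these odd $l$ gives $\lambda_{\min}(K)\ge c\delta_1/\sqrt{\log2n}$. \qed
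\end{proof}

\begin{proof}[Proposition \ref{prop:lower}]
For each of the finitely many gate patterns, $F$ is linear in $md$ variables. This proves (a).

For (b), since $d\ge C\log2n$, there are unit vectors $o_1,\dots,o_n\in\R^{d-1}$ at mutual distance at least $1$. Let $x_i=(\sqrt{1-\delta_1^2},\delta_1o_i)$, and choose $V_i$ with $V_i^Tx_i=0$. Assumption \ref{hyp} then holds with $\nu=1$.

Write a Gaussian weight as $(g,w')\in\R\times\R^{d-1}$. Its $n$ gates are all equal unless $\sqrt{1-\delta_1^2}\,|g|\le\delta_1\max_i|o_i^Tw'|$. Since $\EX\max_i|o_i^Tw'|\le\sqrt{2\log2n}$, this has probability at most $2\delta_1\sqrt{\log2n}$. With probability at least $1/2$, the number $m'$ of neurons with unequal gates is therefore at most $4m\delta_1\sqrt{\log2n}$. For every other neuron, $\Omega_r$ is either $0$ or $[X_1,\dots,X_n]$. With the gates fixed, $F$ thus takes values in a subspace of dimension at most $d(m'+1)<N$. \qed
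\end{proof}

\end{document}
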